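# Epistemic actions from public announcements to depth-bounded agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In depth-bounded public announcement logic (DPAL), an agent hears an announcement only if its remaining depth is at least the modal depth of the announcement, which is then deducted. We ask which changes of knowledge a speaker can bring about under this rule, and how much depth they require.

Suppose that $n\ge2$ agents have commonly known depths that differ from one another, and from zero, by more than $36(n+2)$. We show that every finite **S5** action model without postconditions can then be realized, up to bisimulation, by truthful public announcements. The same depths serve for all actions, whatever the number of events and the modal depth of the preconditions. The speaker picks the sequence of announcements from a finite list, according to the actual state.

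If a single sequence must work in all models and states, we show that the worst-case depth required for actions of size $N$ is $\Theta(\log^*N)$, for each fixed $n\ge 2$. Finally, we reproduce the effect of the $k-1$ ignorance announcements of the muddy children problem, in every model, with children of depth $O(\log^*k)$.

## 1 Introduction

Dynamic epistemic logics describe how events change what agents know. The simplest events are public announcements, which only delete states. Private and partly observed events are usually described by action models [2].

Arthaud and Rinard [1] introduce DPAL, in which every agent has a depth budget. Hearing an announcement costs its modal depth, and an agent who cannot pay does not hear it. A speaker can therefore address one agent over the head of another, but only by spending the listener's budget. This suggests that a fixed group of agents can undergo only simple and shallow changes of knowledge. We ask which actions can be obtained from sequences of DPAL announcements, and at what cost in depth. Throughout, the initial depths are commonly known, and actions are finite **S5** action models without postconditions.

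We first record some limits (Section 2). If all agents have the same depth $D$, every sequence amounts to one ordinary announcement of depth at most $D$. More generally, agents of equal depth observe the same events.

Two well-separated depth values already change the picture. Announcements that nobody actually hears are still heard in other possible worlds, and we use them to build an addressable memory there (Section 3). With this memory, every action of size $N$ is implemented by a single sequence of announcements that is correct in all models, from suitable depths $O(\log^*N)$ for a fixed number $n\ge2$ of agents. We prove a matching lower bound (Section 4).

Our main result removes the dependence on the action (Section 5). Let $n\ge2$ agents have depths that differ from one another, and from zero, by more than $2(n+2)(r+18)$. A speaker who knows the actual state can then realize every executable action and leave every agent with depth exactly $r$. Differences greater than $r$ between the agents are necessary for this. It follows that, with these depths, the models reachable from a finite model are exactly its finite **S5** refinements, up to bisimulation.

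Finally, we apply the results to the muddy children problem (Section 6).

**Related work.** The closest work is [1]. It notes that DPAL announcements resemble private announcements, but does not determine which actions they generate. Its **NP**-hardness proof uses announcements of chosen depths to create worlds with different depth assignments, and reads these with depth atoms. We borrow this device.

Van Ditmarsch and French [8] and Bozzelli et al. [4] show that, on finite models, executing action models corresponds to taking refinements. French, Hales and Tay [6] represent every action model, up to a given modal depth, by tests, choice, composition and learning operators. Their learning operators name the agents who learn. In our setting the speaker only utters formulas, and we obtain full bisimilarity. Bolander et al. [3] study announcements heard only by attentive agents. Attention there does not depend on the depth of what is said.

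We use three familiar techniques. Naming objects by iterated sets gives descriptions of depth $\log^*$, as in Pikhurko, Spencer and Verbitsky [10]. Our lower bound adapts the fooling-set argument for equality [9]. Lemma 5.4 is an elementary instance of the finite covers without short cycles used by Hodkinson and Otto [7] and by Dawar and Otto [5].

## 2 Conversations and actions

Fix a set of $n\ge2$ agents. The language $\mathcal H^\infty$ is
$$\varphi ::= p\mid E_a^k\mid P_a^k\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid K_a^\infty\varphi ,$$
and $\mathcal H$ is its fragment without $K_a^\infty$. The depth $d(\varphi)$ is the largest nesting of modal operators. An *epistemic formula* uses only propositional atoms, Boolean connectives and the $K_a^\infty$. We write $\hat K_a$ and $\hat K_a^\infty$ for the duals.

**Definition 1 (DPAL [1]).** A model is an **S5** model $(S,\sim,V)$ with a depth $d(a,s)\in\mathbb N$ for each agent and state. The atoms $E_a^k$ and $P_a^k$ say that $d(a,s)=k$ and $d(a,s)\ge k$. The operator $K_a^\infty$ is ordinary knowledge, and $K_a\varphi$ means $P_a^{d(\varphi)}\wedge K_a^\infty\varphi$.

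Announcing $\varphi$ produces a copy $(0,s)$ of every state and a copy $(1,s)$ of every state satisfying $\varphi$. Copies keep their valuation. The new relation of $a$ is the equivalence relation generated by

- $(i,s)\sim_a(i,t)$ when $s\sim_at$;
- $(1,s)\sim_a(0,s)$ when $d(a,s)<d(\varphi)$.

Depths are inherited, except that $d(\varphi)$ is subtracted at $(1,s)$ when $d(a,s)\ge d(\varphi)$. The announcement is truthful if the actual state $s$ satisfies $\varphi$, and the new actual state is then $(1,s)$.

A *conversation* is a finite sequence of formulas of $\mathcal H^\infty$. It is *truthful* if each announcement is truthful when made. The conversations we construct lie in $\mathcal H$. To *pad* $\varphi$ to depth $k\ge d(\varphi)$ is to replace it by the equivalent formula $\varphi\wedge(\top\vee K_a\cdots K_a\top)$, with $k$ operators.

A *depth vector* $x$ assigns a number to each agent. For an **S5** model $M$, the model $M^x$ has these depths in every state, and $M^r$ has depth $r$ for everybody. A *group* is a maximal set of agents with the same value of $x$. We number the groups so that their depths are $x_1<\dots<x_m$, put $x_0=0$, and define
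$$\operatorname{gap}(x)=\min_{1\le g\le m}(x_g-x_{g-1}).$$

An *action* $(F,e)$ is a finite set $F$ of events with an actual event $e$, an equivalence relation $\sim_a$ for each agent, and an epistemic formula $\operatorname{pre}(f)$ for each event. The product $M\otimes F$ consists of the pairs $(s,f)$ with $(M,s)\models\operatorname{pre}(f)$, related coordinatewise and carrying the valuation of $s$. The *size* of the action is the number of events plus the number of distinct subformulas of its preconditions. It *respects* $x$ if agents of the same group have the same relation on $F$.

**Definition 2.** Suppose $(M,s)\models\operatorname{pre}(e)$. A conversation *realizes* $(F,e)$ at $(M,s)$, *from $x$ to $r$*, if it is truthful at $(M^x,s)$ and its result is bisimilar to $((M\otimes F)^r,(s,e))$. Bisimulations here also preserve depths.

A conversation *implements* $(F,e)$ from $x$ to $r$ if, for every $(M,s)$, it is truthful exactly when $\operatorname{pre}(e)$ holds, and then realizes $(F,e)$.

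The final depth $r$ matters because, at depth $r$, bounded knowledge agrees with ordinary knowledge of formulas of depth up to $r$.

We will work with a simpler description of a conversation $\varphi_1,\varphi_2,\dots$ in $M^x$. A *view* is a finite set of times, to be read as the times at which an agent heard something. A *world* is a pair $w=(s,u)$, with $s\in S$ and a view $u_a$ for each agent. It has the valuation of $s$, and
$$d(a,w)=x(a)-\sum_{j\in u_a}d(\varphi_j),\qquad (s,u)\sim_a(t,v)\iff s\sim_at\text{ and }u_a=v_a .$$

The *view model* starts with one world for each state, with empty views. At time $j$, let $w^+$ be obtained from $w$ by adding $j$ to the view of each agent $a$ with $d(a,w)\ge d(\varphi_j)$. We say that these agents *hear* $\varphi_j$ at $w$. The announcement keeps all worlds and adds $w^+$ for each $w$ satisfying $\varphi_j$. The actual world $w$ moves to $w^+$. If nobody hears at $w$, then $w^+=w$.

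The next two statements are proven in Appendix A.

**Lemma 2.1.** *A conversation is truthful at $(M^x,s)$ if and only if it is truthful in the view model. In that case the two resulting pointed models are bisimilar.*

**Proposition 2.2.** *Let $x$ be a depth vector.*

1. *For every conversation there is an action $(F,e)$ respecting $x$ such that, whenever the conversation is truthful at $(M^x,s)$, its result is bisimilar to $(M\otimes F,(s,e))$ if depths are ignored.*
2. *If all agents have depth $D$, this action can be taken to have one event, with a precondition of depth at most $D$.*
3. *If $a\ne b$ and $0\le x(a)-x(b)\le r$, there is a pointed model at which no conversation realizes, from $x$ to $r$, the action of telling $b$ alone whether $p$ holds.*

## 3 Announcements that nobody hears

Fix a depth vector $x$ with $m\ge2$ groups and integers $r\ge0$, $h\ge1$. Put
$$\rho=r+h,\qquad B=\rho+10,\qquad z_g=(g+2)B\quad(0\le g\le m),$$
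and assume
$$\operatorname{gap}(x)>2z_m=2(m+2)(r+h+10).\tag{1}$$

Members of a group always have the same view. We write $E_g^k$, $P_g^k$ and $K_g$ for the symbols of one fixed member of $g$. The *helper* $g^+$ of $g$ is the next group in cyclic order.

The ten depths $\rho,\dots,\rho+9$ are called *colours*. There are five *cell colours*, $\mathsf{sig}=\rho$, $\mathsf{work}$, $\mathsf{key}$, $\mathsf{rd}$ and $\mathsf{wr}$, and five *link colours*, $\mathsf{seen}$, $\mathsf{old}$, $\mathsf{edge}$, $\mathsf{aim}$ and $\mathsf{data}$.

Until the last announcement of each construction, all depths will be at least $\rho\ge h$. So $K_a$ acts as $K_a^\infty$ in formulas of depth at most $h$.

If everybody hears an announcement in every world, the new worlds are disconnected from the old ones, and remain so. We then discard the old worlds and keep our names for the views. Such an announcement simply restricts the model and lowers the depths.

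### 3.1 Creating views

Every conversation we construct starts with the following *opening*. For $g=m,\dots,1$, and for $z=\mathsf{sig},\mathsf{work},z_0,z_g$ in this order, put $k=x_g-z$ and announce $\bigwedge_{g'>g}\neg P_{g'}^k$, padded to depth $k$. Then announce $\bigwedge_g\neg E_g^{x_g}$.

**Lemma 3.1.** *The opening is always truthful. After it, each group $g$ has four views $\star,\mathsf W,\mathsf H,\mathsf O$, of depths $\mathsf{sig},\mathsf{work},z_0,z_g$. Every combination of a state with one such view for each group is a world, and there are no others. In the actual world all views are $\star$.*

*Proof.* By (1), each of the four announcements for $g$ has depth $k>x_{g-1}+z_m$. Lower groups cannot hear it, and neither can a group that has already heard one of its own announcements. It is true exactly where every higher group has already heard one of its own. So it is heard by $g$ alone, at those worlds where all higher groups have a nonempty view and $g$ does not. It leaves $g$ with depth $z$.

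By descending induction on $g$, all combinations arise. In the actual world each announcement is true, and each group hears the first of its four. The last announcement has depth $0$ and removes the incomplete combinations. ∎

Let $z\in\{z_0,z_g\}$, let $\gamma$ be a colour, and let $d(\chi)\le h$. Put $k=z-\gamma$. The operation $\operatorname{give}(g,z,\gamma,\chi)$ announces
$$\Big(\chi\wedge E_g^z\wedge\bigwedge_{g'\ne g}\neg P_{g'}^k\Big)\vee\bigwedge_{g'}\neg P_{g'}^k ,$$
padded to depth $k$.

**Lemma 3.2.** *Suppose all views other than $\mathsf H$ and $\mathsf O$ have colours as depths, and all actual views are $\star$. Then $\operatorname{give}(g,z,\gamma,\chi)$ is truthful and does not move the actual world. It adds one copy of each world in which $\chi$ holds, $g$ has depth $z$, and all other groups have depth less than $z$. In these copies the view of $g$ is replaced by a single new view of depth $\gamma$. Nothing else changes.*

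*Proof.* We have $B\le z-B<k\le z$, and every depth present is either less than $B$ or a multiple of $B$. So a depth is less than $k$ exactly when it is less than $z$.

Where the second disjunct holds, as it does in the actual world, nobody hears. Where the first holds, only $g$ hears. All copies receive the same new view because $g$ has only one view of depth $z$. ∎

The hypotheses of the lemma hold after the opening and are preserved by the operation.

### 3.2 Cells and links

A *$g$-test* is a formula of depth at most $h$ that is a Boolean combination of propositional atoms, depth atoms of $g$, and formulas $K_a\psi$ with $a$ in $g$. Its truth at a world depends only on the state $s$ and the view $i$ of $g$, so we may evaluate it at the pair $(s,i)$.

We use $\operatorname{give}$ only through the following two operations.

- For a link colour $\gamma$ and a $g$-test $\chi$, the operation $\operatorname{link}_g(\gamma,\chi)$ is $\operatorname{give}(g^+,z_0,\gamma,\chi)$. The new view of $g^+$ is called a *link*.
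- For a cell colour $\gamma\ne\mathsf{work}$, the operation $\operatorname{new}_g(\gamma,\chi)$ is $\operatorname{link}_g(\mathsf{seen},\top)$ followed by
$$\operatorname{give}\big(g,z_g,\gamma,\ \chi\vee E_{g^+}^{z_0}\vee E_{g^+}^{\mathsf{work}}\big).$$
If $\chi$ is omitted, it is $\bot$.

The *cells* of $g$ are $\star$, $\mathsf W$ and the views of $g$ made by $\operatorname{new}_g$. The *support* of a link made by $\operatorname{link}_g$ is the set of pairs $(s,i)$ such that some world has state $s$, view $i$ for $g$, and this link for $g^+$.

**Lemma 3.3.**

1. *For every state $s$ and cell $i$ of $g$, there is a world with state $s$ in which $g$ has view $i$ and all other groups have view $\mathsf W$. The same holds with $\mathsf H$ in place of $\mathsf W$ for $g^+$.*
2. *The support of the link made by $\operatorname{link}_g(\gamma,\chi)$ consists of the pairs $(s,i)$ such that, just before the operation, $i$ is a cell of $g$ and $\chi$ holds at $(s,i)$. It never changes afterwards.*

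*Proof.* For $\star$ and $\mathsf W$, part 1 follows from Lemma 3.1. For a new cell, the required worlds are copies of the corresponding worlds with view $\mathsf O$ for $g$. They are made because $z_0<z_g$.

When a link is put into a world, all the other groups there have depth less than $z_0$. A world containing a link therefore contains neither $\mathsf H$ nor $\mathsf O$, and is never copied. Hence supports do not change, and all other views in such a world are cells. By part 1, every pair $(s,i)$ satisfying $\chi$ occurs in the support. ∎

A link with support $S\times I$ is said to *join* the cells in $I$. All links except those of colour $\mathsf{data}$ will have this form. For the other link colours $\gamma$, define
$$\mathsf{has}_\gamma=\hat K_gE_{g^+}^\gamma,\qquad \Diamond_\gamma\psi=\hat K_g\big(E_{g^+}^\gamma\wedge\hat K_{g^+}\psi\big),\qquad \mathsf{newest}=\neg\mathsf{has}_{\mathsf{seen}},$$
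where the group $g$ is understood from the context.

By Lemma 3.3, $\mathsf{has}_\gamma$ holds at the cells joined by some $\gamma$-link. If a $g$-test $\psi$ defines a set of cells, independently of the state, then $\Diamond_\gamma\psi$ defines the cells that share a $\gamma$-link with a member of that set, possibly themselves. After $\operatorname{new}_g$, and until its next use, $\mathsf{newest}$ defines the cell just created.

### 3.3 Variables

Cells of colour $\mathsf{sig}$, including $\star$, are *signals*. The signals and $\mathsf W$ are the *data cells*. Cells of colour $\mathsf{key}$ are *variables*. A *selector* for a cell $\kappa$ of $g$ is a $g$-test which, among the cells of $g$, holds exactly at $\kappa$, in every state.

Fix a finite set $Q$ of propositional atoms, and let $\beta$ range over the conjunctions of literals that decide all of $Q$. Given a selector $\sigma$ for a variable $\kappa$, a $g$-test $\chi$ and an agent $a$ in $g$, define an operation and a formula:
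$$\operatorname{write}(\kappa,\chi)=\operatorname{link}_g\Big(\mathsf{data},\ \sigma\vee\big(\chi\wedge(E_g^{\mathsf{sig}}\vee E_g^{\mathsf{work}})\big)\Big),$$
$$\mathsf{read}_a(\kappa)=\bigvee_\beta\Big(\beta\wedge\hat K_a\big(\beta\wedge E_{g^+}^{\mathsf{data}}\wedge\hat K_{g^+}\sigma\big)\Big).$$

All $\mathsf{data}$ links will be made by writes. The *value* of $\kappa$ is the union, over all writes to $\kappa$ so far, of the sets of pairs $(s,i)$ such that $i$ was a data cell and $\chi$ held at $(s,i)$. A set of pairs is *$a$-closed* if, along with $(s,i)$, it contains every $(t,i)$ such that $t\sim_as$ and $t$ agrees with $s$ on $Q$. Finally, put
$$\mathsf{poss}_a(\chi)=\hat K_a\Big(\chi\wedge\bigwedge_{g'\ne g}E_{g'}^{\mathsf{work}}\Big),\qquad \mathsf{all}=\bigwedge_{g'}E_{g'}^{\mathsf{sig}}.$$

**Lemma 3.4.** *Let $a$ be in $g$, let $i$ be a data cell of $g$, and suppose the formulas $\mathsf{read}_a(\kappa)$ and $\mathsf{poss}_a(\chi)$ below have depth at most $h$.*

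1. *If the value of $\kappa$ is $a$-closed, then $\mathsf{read}_a(\kappa)$ holds at $(s,i)$ if and only if $(s,i)$ is in that value.*
2. *Let $\psi$ be an epistemic formula. Suppose that, at every world whose views are all data cells, $\chi$ holds exactly when the state of that world satisfies $\psi$ in $M$. Then $\mathsf{poss}_a(\chi)$ holds at $(s,i)$ if and only if $(M,s)\models\hat K_a^\infty\psi$.*

*Proof.* The support of a write to a variable $\kappa'$ is $S\times\{\kappa'\}$ together with the pairs written. At a world containing that link, $\hat K_{g^+}\sigma$ therefore holds exactly when $\kappa'=\kappa$. So $\mathsf{read}_a(\kappa)$ says that the value of $\kappa$ contains some $(t,i)$ with $t\sim_as$ and $t$ agreeing with $s$ on $Q$. This proves part 1.

For part 2, Lemma 3.3(1) shows that the worlds inspected by $\mathsf{poss}_a$ have exactly the states $t\sim_as$. All their views are data cells. ∎

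## 4 Implementing actions

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*N$ be the least $j$ with $\operatorname{tow}(j)\ge N$.

**Theorem 4.1 (Upper bound).** *Let $x$ have $m\ge2$ groups and*
$$\operatorname{gap}(x)>2(m+2)(r+2\log^*N+13).$$
*Then every action of size $N$ that respects $x$ is implemented from $x$ to $r$ by a conversation in $\mathcal H$.*

*Proof.* Let the action be $(F,e)$ and let $Q$ be its set of atoms. Put $\ell=\log^*N\ge1$ and $h=2\ell+3$, so that (1) holds. Perform the opening.

*Selectors.* For each group $g$ we build cells in levels $0,\dots,\ell$, each with a selector $\sigma_\kappa$. Level $0$ has two cells, made by $\operatorname{new}_g(\mathsf{rd})$ and $\operatorname{new}_g(\mathsf{wr})$. Their selectors are $E_g^{\mathsf{rd}}$ and $E_g^{\mathsf{wr}}$.

Suppose the level $L_j$ is complete. For each nonempty $X\subseteq L_j$, perform $\operatorname{new}_g(\mathsf{key})$, and then $\operatorname{link}_g(\mathsf{edge},\mathsf{newest}\vee\sigma_\kappa)$ for each $\kappa\in X$. The new cells form $L_{j+1}$. The cell made for $X$ has the selector
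$$\bigwedge_{\kappa\in L_0\cup\dots\cup L_j}\neg\sigma_\kappa\ \wedge\ \bigwedge_{\kappa\in X}\Diamond_{\mathsf{edge}}\sigma_\kappa\ \wedge\bigwedge_{\kappa\in L_j\setminus X}\neg\Diamond_{\mathsf{edge}}\sigma_\kappa .$$
Indeed, edges only join consecutive levels. A cell satisfying this formula therefore lies in $L_{j+1}$, and is determined by its neighbours in $L_j$. Later operations do not affect this.

Selectors of level $j$ have depth $2j$. From $|L_0|=2$ and $|L_{j+1}|=2^{|L_j|}-1$ we get $|L_j|>\operatorname{tow}(j)$ by induction. So $L_\ell$ supplies at least $N$ variables, and their $\mathsf{read}$ formulas have depth $2\ell+2$.

*Signals.* Each group $g$ has one equivalence relation on $F$. We identify its classes with signals of $g$, the class of $e$ being $\star$. Reserve a variable $\kappa_{g,i}$ for each class $i$. For $g=m,\dots,1$, first perform $\operatorname{write}(\kappa_{g,\star},E_g^{\mathsf{sig}})$. Then, for each other class $i$, perform $\operatorname{new}_g(\mathsf{sig},\top)$ and $\operatorname{write}(\kappa_{g,i},\mathsf{newest})$. The value of $\kappa_{g,i}$ is $S\times\{i\}$.

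After group $g$ has been treated, every state occurs with every combination of signals for the groups $g'\ge g$ and views $\star$ or $\mathsf O$ for the groups $g'<g$. This follows from Lemma 3.2 by descending induction, since $z_{g'}<z_g$ for $g'<g$. In the end every state occurs with every tuple of signals.

*Preconditions.* Reserve a variable of the group of $a$ for each subformula $K_a^\infty\psi$ of a precondition. For a subformula $\theta$, let $\theta^*$ be obtained by replacing each outermost $K_a^\infty\psi$ with $\mathsf{read}_a$ of its variable. In order of increasing depth, write the test $\neg\mathsf{poss}_a(\neg\psi^*)$ to the variable of $K_a^\infty\psi$. This test has depth at most $h$.

By Lemma 3.4 and induction, the value written is the set of $(t,i)$ with $i$ a data cell and $(M,t)\models K_a^\infty\psi$, which is $a$-closed. Hence, at worlds whose views are all data cells, $\theta^*$ has the truth value that $\theta$ has at the underlying state of $M$.

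*Last announcements.* So far the conversation is truthful at every state. Announce $\operatorname{pre}(e)^*$, padded to depth $z_m+1$. Nobody hears this in any world, and it is truthful exactly when $\operatorname{pre}(e)$ holds at the actual state. Then announce
$$\mathsf{all}\wedge\bigvee_{f\in F}\Big(\operatorname{pre}(f)^*\wedge\bigwedge_g\mathsf{read}_g(\kappa_{g,[f]_g})\Big),$$
padded to depth $h$, where $[f]_g$ is the class of $f$ for $g$. This is truthful by the disjunct for $e$. Everybody hears it everywhere.

The surviving worlds are the $(t,([f]_g)_g)$ with $(M,t)\models\operatorname{pre}(f)$, and all depths in them are $\rho-h=r$. The map $(t,f)\mapsto(t,([f]_g)_g)$ from $M\otimes F$ is onto, and it preserves and reflects each $\sim_a$. Its graph is the required bisimulation. No announcement depended on $M$ or $s$. ∎

Every action respects a vector with pairwise distinct entries. So depths $O(n^2(r+\log^*N))$ suffice for all actions of size $N$. The growth in $N$ cannot be avoided, even for actions with one event.

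**Theorem 4.2 (Lower bound).** *Fix $n\ge2$. There are epistemic formulas $\psi_q$ in two atoms, with $O(q)$ distinct subformulas, such that the following holds. If a conversation implements the one-event action with precondition $\psi_q$, from $x$ to any $r$, then*
$$\max_ax(a)\ge(1-o(1))\log^*q .$$

*Proof.* Choose two agents $a,b$, and give all other agents the relation of $a$. The model $M$ has *grid states* $(i,j)$ for $1\le i,j\le q$. The atom $p$ holds exactly at these. Each row is contained in an $a$-class, and each column in a $b$-class.

To row $i$ attach a path $t_0\sim_bt_1\sim_at_2\sim_b\cdots t_i$ of new states, with $t_0$ in the $a$-class of the row. To column $j$ attach a path of length $j$ in the same way, with $a$ and $b$ exchanged. No other states are related. The atom $p'$ holds exactly at the far ends of the paths, and all other atoms are false. Define
$$\delta_0=\neg p\wedge p',\qquad\delta_{k+1}=\neg p\wedge(\hat K_a^\infty\delta_k\vee\hat K_b^\infty\delta_k),$$
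$$R_i=\hat K_a^\infty\delta_i\wedge\neg\hat K_a^\infty\delta_{i-1},\qquad C_i=\hat K_b^\infty\delta_i\wedge\neg\hat K_b^\infty\delta_{i-1},\qquad\psi_q=p\to\bigvee_{i=1}^q(R_i\wedge C_i).$$

The formula $\delta_k$ holds at the path states within distance $k$ of the far end. So, among grid states, $R_i$ defines row $i$ and $C_i$ defines column $i$. Restricting $M$ to $\psi_q$ deletes exactly the grid states off the diagonal. Afterwards $(i,i)$ satisfies
$$K_a^\infty(p\to C_i)\wedge K_b^\infty(p\to C_i).\tag{2}$$
Since $\delta_k\to\delta_{k+1}$ is valid, the formulas $C_i$ are pairwise inconsistent.

Suppose $\varphi_1,\varphi_2,\dots$ implements the action, and let $D=\max_ax(a)$. The conversation is truthful at every $(i,i)$. Neither the view model at time $k$ nor the tuple $u^k$ of actual views depends on the starting state. Let $T$ be the set of times $k$ such that $d(\varphi_k)>0$ and some agent hears $\varphi_k$ at $u^{k-1}$. Then $|T|\le nD$, and $d(\varphi_k)\le D$ for $k\in T$.

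Up to agreement on formulas of depth at most $k$, there are at most $\tau_k$ kinds of worlds, where $\tau_0=4(D+1)^n$ and $\tau_{k+1}=\tau_02^{n\tau_k}$. Assume $q>\tau_D^{nD}$. Then there are $i\ne j$ such that, just before each time $k\in T$, the worlds $((i,i),u^{k-1})$ and $((j,j),u^{k-1})$ agree on all formulas of depth at most $D$.

We show by induction on $k$ that $((i,j),u^k)$ is a world at time $k$. If nobody hears at $u^{k-1}$, then $u^k=u^{k-1}$ and there is nothing to prove. Otherwise it suffices to show that $\varphi_k$ has the same truth value at $((i,j),u^{k-1})$ as at $((i,i),u^{k-1})$.

These two worlds agree on propositional and depth atoms, which settles the case $d(\varphi_k)=0$. Now let $k\in T$. The two worlds are related for every agent other than $b$, so they agree on the knowledge formulas of those agents. A knowledge subformula of $b$ has the same value at $((i,j),u^{k-1})$ as at $((j,j),u^{k-1})$, and hence as at $((i,i),u^{k-1})$. This completes the induction.

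So the final model has a $p$-world that is $a$-related to the actual world reached from $(i,i)$ and $b$-related to the actual world reached from $(j,j)$. By (2) and bisimilarity it satisfies both $C_i$ and $C_j$, a contradiction. Hence
$$q\le\tau_D^{nD}\le2^{\tau_D^2}\le2^{2^{\tau_D}}.$$
The numbers $y_k=2(n+1)\tau_k$ satisfy $y_{k+1}\le2^{y_k}$. Therefore $\log^*q\le D+2+\log^*y_0$, which is $(1+o(1))D$ for fixed $n$. ∎

## 5 Realizing actions with fixed depths

The lower bound uses one conversation at many states. It no longer applies if the speaker may look at the actual state before choosing what to say.

**Theorem 5.1.** *Let $n\ge2$, and let $x$ have pairwise distinct entries with*
$$\operatorname{gap}(x)>2(n+2)(r+18).$$
*For every action $(F,e)$ there is a finite set of conversations in $\mathcal H$ with the following property. For every pointed **S5** model $(M,s)$, one of them is truthful at $(M^x,s)$ if and only if $(M,s)\models\operatorname{pre}(e)$, and each truthful one realizes $(F,e)$ at $(M,s)$ from $x$ to $r$.*

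In this section groups are single agents, $Q$ is the set of atoms of the action, and $h=8$. Thus (1) holds. We replace the permanent selectors of Section 4 by two movable ones, for reading and for writing.

**Lemma 5.2.** *For each agent $a$ and each $q$, we can create variables $\kappa_1,\dots,\kappa_q$ of $a$ and define $a$-tests $\sigma_{\mathsf{rd}},\sigma_{\mathsf{wr}}$ of depth $5$ with the following property. At any later time, either test can be made a selector for any $\kappa_j$. Doing so creates no signal, and changes neither the meaning of the other test nor the value of any variable.*

*Proof.* For $j=1,\dots,q+1$, create $\kappa_j$ by
$$\operatorname{new}_a(\mathsf{key});\quad\operatorname{link}_a(\mathsf{edge},E_a^{\mathsf{key}}\wedge\neg\mathsf{has}_{\mathsf{old}});\quad\operatorname{link}_a(\mathsf{old},E_a^{\mathsf{key}}\wedge\neg\mathsf{newest}).$$
The edges join $\{\kappa_1\}$ and the pairs $\{\kappa_{j-1},\kappa_j\}$. At the end, $\mathsf{last}=E_a^{\mathsf{key}}\wedge\neg\mathsf{has}_{\mathsf{old}}$ selects $\kappa_{q+1}$. For $\gamma\in\{\mathsf{rd},\mathsf{wr}\}$ put
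$$\mathsf{at}_\gamma=E_a^{\mathsf{key}}\wedge\Diamond_{\mathsf{aim}}(E_a^\gamma\wedge\neg\mathsf{has}_{\mathsf{old}}),\qquad\sigma_\gamma=\neg\mathsf{at}_\gamma\wedge\Diamond_{\mathsf{edge}}\mathsf{at}_\gamma .$$
These have depths $3$ and $5$. For $\chi$ equal to $\mathsf{last}$ or to $\Diamond_{\mathsf{edge}}\mathsf{at}_\gamma$, let $\operatorname{set}_\gamma(\chi)$ be
$$\operatorname{new}_a(\gamma);\quad\operatorname{link}_a(\mathsf{aim},\mathsf{newest}\vee\chi);\quad\operatorname{link}_a(\mathsf{old},E_a^\gamma\wedge\neg\mathsf{newest}).$$

The first step does not change the set of variables defined by $\chi$. The second joins that set to the new cell. After the third, the new cell is the only cell of colour $\gamma$ without an $\mathsf{old}$ link. So $\mathsf{at}_\gamma$ now defines the set that $\chi$ defined before. Each $\mathsf{aim}$ link contains just one cell of colour $\mathsf{rd}$ or $\mathsf{wr}$, so the test for the other colour is unaffected.

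Perform $\operatorname{set}_\gamma(\mathsf{last})$ once, and then $\operatorname{set}_\gamma(\Diamond_{\mathsf{edge}}\mathsf{at}_\gamma)$ a total of $q-j$ times. Then $\mathsf{at}_\gamma$ defines $\{\kappa_{j+1},\dots,\kappa_{q+1}\}$, and $\sigma_\gamma$ selects $\kappa_j$. ∎

From now on reads use $\sigma_{\mathsf{rd}}$ and writes use $\sigma_{\mathsf{wr}}$, and we move these selectors as needed. One announcement can thus read one variable of each agent and write one variable. A read has depth $7$. The number of variables used below is finite and depends only on the action, so $q$ can be chosen in advance.

Call an epistemic formula over $Q$ *$a$-local* if it is a Boolean combination of atoms and formulas $K_a^\infty\psi$.

**Lemma 5.3.** *Suppose that, for each current signal $i$ of $a$, some variable has value $S\times\{i\}$. Let $\theta_i$ be an $a$-local formula for each such $i$. Without creating signals, we can give an unused variable of $a$ the $a$-closed value*
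$$\{(t,i): i\text{ is a signal of }a\text{ and }(M,t)\models\theta_i\}.$$

*Proof.* Boolean combinations of stored $a$-closed values can be stored, and are $a$-closed. Writing $\neg\mathsf{read}_a(\kappa)$ to an unused variable gives the complement, relative to the current data cells. Writing $\mathsf{read}_a(\kappa)$ and then $\mathsf{read}_a(\kappa')$ to the same unused variable gives the union.

It therefore suffices to store, for any agent $a$ and any $a$-local $\theta$, the set of all $(t,i)$ with $i$ a data cell and $(M,t)\models\theta$. We use induction on $d(\theta)$. Formulas of depth $0$ are written directly. By Boolean closure, the remaining case is $\theta=\hat K_a^\infty\psi$.

Put $\psi$ in disjunctive normal form, treating its outermost knowledge subformulas as letters. Each disjunct can be written $\bigwedge_c\eta_c$, where $\eta_c$ is $c$-local and $d(\eta_c)<d(\theta)$. For each disjunct in turn, store every $\eta_c$ in a variable $\kappa_c$ of $c$, using the induction hypothesis. Then write
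$$\mathsf{poss}_a\Big(\bigwedge_c\mathsf{read}_c(\kappa_c)\Big)$$
to the target variable. This test has depth $8$. By Lemma 3.4, and because $\hat K_a^\infty$ distributes over disjunction, the accumulated value is the required one. ∎

With only one read per agent, a final announcement cannot pick out an arbitrary set of tuples of signals. We therefore bring the action into a form in which it is enough to check signals two at a time. The following lemma is proven in Appendix B.

**Lemma 5.4.** *For every action model $F$ there are an action model $G$ over the same atoms and a map $\pi:G\to F$ with the following properties.*

1. *For every $M$, the map $(t,f)\mapsto(t,\pi f)$ sends $M\otimes G$ onto $M\otimes F$, and its graph is a bisimulation.*
2. *Each $f\in G$ has precondition $\beta_f\wedge\bigwedge_a\lambda_{a,[f]_a}$. Here $\beta_f$ is propositional, and $\lambda_{a,i}$ is an $a$-local formula depending only on the $a$-class $i$.*
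3. *Classes of two different agents have at most one event in common. If one class is chosen for each agent and these classes meet pairwise, they have a common event.*

*Proof of Theorem 5.1.* For each $e'\in G$ with $\pi e'=e$, we construct a conversation implementing $(G,e')$. By Lemma 5.4(1), these conversations form the required set. We identify the $a$-classes of $G$ with signals of $a$, the class of $e'$ being $\star$.

Perform the opening, and announce $\mathsf{all}\to\beta_{e'}$. This has depth $0$ and is truthful exactly when $\beta_{e'}$ holds at the actual state. It removes only worlds in which all views are $\star$. Such worlds are never copied and play no part in Lemma 3.3, so Lemmas 3.2–3.4 still apply. Set up the variables of Lemma 5.2. For each agent $a$, store $S\times\{\star\}$ by writing $E_a^{\mathsf{sig}}$.

Say that classes $i,j$ of different agents are *compatible at $t$* if $i\cap j=\{f\}$ for some $f$ with $(M,t)\models\beta_f$. For $a=n,\dots,1$, and for each $a$-class $i\ne\star$, do the following.

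1. For each $c\ne a$, use Lemma 5.3 to store in a variable $\kappa_c$ the pairs $(t,j)$ such that $j$ is a current signal of $c$ compatible with $i$ at $t$.
2. Move the reading selector of each $c\ne a$ to $\kappa_c$, and the writing selector of $a$ to an unused variable $\kappa$.
3. Create the signal $i$ by
$$\operatorname{new}_a\Big(\mathsf{sig},\ \bigwedge_{c\ne a}\big(E_c^{z_c}\vee(E_c^{\mathsf{sig}}\wedge\mathsf{read}_c(\kappa_c))\big)\Big).$$
4. Perform $\operatorname{write}(\kappa,\mathsf{newest})$. This stores $S\times\{i\}$ and so maintains the hypothesis of Lemma 5.3.

We now determine the worlds $(t,(i_a)_a)$ in which all views are signals. Suppose first that some $i_a\ne\star$. Such a world can arise in only one way. Start with the world over $t$ that has view $\star$ where $i_a=\star$ and view $\mathsf O$ elsewhere. Then replace the views $\mathsf O$ by signals, in decreasing order of the agents.

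When the view of $a$ is replaced, every other agent $c$ has either its signal $i_c$ or the view $\mathsf O$, and in the latter case $c<a$. So the depth condition of Lemma 3.2 holds. The formula in step 3 says that $i_a$ is compatible at $t$ with each signal already in place. Consequently the world exists exactly when every two of its signals that are not both $\star$ are compatible at $t$.

Two classes $\star$ always meet, in $e'$. By Lemma 5.4(3), the world therefore exists exactly when $(i_a)_a=([f]_a)_a$ for an event $f$ with $(M,t)\models\beta_f$. The same description holds when all the $i_a$ are $\star$. In that case $f=e'$, and we announced $\mathsf{all}\to\beta_{e'}$.

Finally, use Lemma 5.3 to store $\{(t,i):(M,t)\models\lambda_{a,i}\}$ in a variable $\kappa_a$ of each agent $a$. Announce
$$\mathsf{all}\wedge\bigwedge_a\mathsf{read}_a(\kappa_a),$$
padded to depth $8$. Everybody hears this everywhere. The surviving worlds are the $(t,([f]_a)_a)$ with $(M,t)\models\operatorname{pre}(f)$, and all depths in them are $r$. They form a copy of $(M\otimes G)^r$.

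Only two announcements could fail to be truthful. Together they test $\beta_{e'}\wedge\bigwedge_a\lambda_{a,\star}$, which is $\operatorname{pre}(e')$. ∎

A pointed model $(M',s')$ is a *refinement* of $(M,s)$ if some relation linking $s$ to $s'$ preserves atoms and matches every step in $M'$ by a step of the same agent in $M$.

**Corollary 5.5.** *Let $x$ and $r$ be as in Theorem 5.1, and let $M$ be a finite **S5** model. Up to bisimulation, and ignoring depths, the results of truthful conversations at $(M^x,s)$ are exactly the finite **S5** refinements of $(M,s)$. Each can be obtained with all depths equal to $r$.*

*Proof.* The projection $(t,u)\mapsto t$ shows that the view model is a finite refinement. For the converse we use the construction of [8, 4]. Given a finite **S5** refinement $(M',s')$, take its states as events. Let $\operatorname{pre}(t')$ define in $M$ the set of all $t$ such that $(M',t')$ refines $(M,t)$. This set is closed under bisimilarity, so it is definable in the finite model $M$. The graph of $(t,t')\mapsto t'$ is a bisimulation from the product to $M'$. Now apply Theorem 5.1. ∎

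**Discussion.** By Proposition 2.2(3), the conclusion of Theorem 5.1 forces any two depths to differ by more than $r$. It also forces every depth to be at least $r$. For fixed $n$, the required gap is thus $\Theta(r)$ as $r$ grows.

In the actual world, each agent hears only two announcements of positive depth: one in the opening, and the last one. The rest of the work takes place in worlds where agents have not yet spent their budgets. This is consistent with the knowledge preservation theorem of [1, Theorem 3.2]. Its hypothesis requires the announcement to go unheard at each modal operator of the formula under consideration, and this fails for the formulas that read our memory.

## 6 Muddy children

Consider $n$ children of whom the first $k\ge2$, numbered $0,\dots,k-1$, are muddy. Let $m_i$ say that child $i$ is muddy. In the formulation of [1], the father says that some child is muddy. Children $k-1,\dots,1$ then announce in turn that they do not know themselves to be muddy. Theorem 6.2 of [1] shows that child $0$ needs depth at least $k-1$ to learn $m_0$ from these announcements.

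That bound concerns a particular sequence of formulas. The change of knowledge which the sequence produces in unbounded agents can be obtained with much less depth.

**Proposition 6.1.** *Split the children into any two nonempty groups, and let $r\ge0$. There is $y=O(r+\log^*k)$, independent of $n$, such that the following holds when the groups have depths $y$ and $2y$. A single conversation implements, with final depth $r$, the sequence of ordinary public announcements*
$$\neg K^\infty_{k-1}m_{k-1},\ \dots,\ \neg K_1^\infty m_1 .$$
*In particular, in the muddy children model after the father's announcement, this conversation is truthful and $K_0m_0$ holds after it.*

*Proof.* Put $\theta_0=\top$ and $\theta_{j+1}=\theta_j\wedge\neg K_i^\infty(\theta_j\to m_i)$, where $i=k-1-j$. In every model, $\theta_j$ defines the states that survive the first $j$ ordinary announcements. So the sequence is the one-event action with precondition $\theta_{k-1}$. This action has size $N=O(k)$ and respects every depth vector. Apply Theorem 4.1 with $m=2$ and $y=8(r+2\log^*N+13)+1$. The last claim follows from the usual solution of the puzzle, since $m_0$ has depth $0$. ∎

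In the usual model alone, a propositional announcement could achieve the same restriction. The conversation above is correct in every model. It does not depend, for instance, on which foreheads each child can see.

**Conclusion.** For two or more agents with commonly known and sufficiently separated depths, DPAL announcements realize all finite **S5** actions without postconditions, within budgets that do not depend on the action. For a fixed number of agents, implementing an action by a single conversation costs depth $\Theta(\log^*N)$ in the worst case. Our constructions use depth atoms throughout, and we have not determined whether these can be avoided. We also leave open whether the gap in Theorem 5.1 must grow with the number of agents.

## A Proofs for Section 2

*Proof of Lemma 2.1.* By induction on time we construct a surjection $\iota$ from the DPAL model to the view model. It preserves atoms and depths, and satisfies
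$$y\sim_ay'\iff\iota(y)\sim_a\iota(y').$$
The graph of such a map is a bisimulation, so $\iota$ preserves the truth of formulas. Initially $\iota$ attaches empty views.

At time $j$ put $\iota'(0,y)=\iota(y)$ and $\iota'(1,y)=\iota(y)^+$. This map is onto, preserves atoms and depths, and matches the actual worlds.

The depth of $a$ is constant on each $a$-class, because it is determined by the view. Definition 1 therefore gives $(i,y)\sim_a(i',y')$ exactly when $y\sim_ay'$ and either $i=i'$ or $d(a,y)<d(\varphi_j)$. Since $j$ occurs in no earlier view, this is also the condition for the two images to be $a$-related. ∎

*Proof of Proposition 2.2.* (1) The events are tuples of views, with $u\sim_av$ when $u_a=v_a$. Agents of the same group always have equal views, so the action respects $x$. We maintain epistemic formulas $\operatorname{pre}(u)$ such that $(s,u)$ is a world exactly when $(M,s)\models\operatorname{pre}(u)$. Initially there is one tuple, with precondition $\top$.

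For a formula $\varphi$, define an epistemic formula $\varphi^u$ as follows. Expand $K_a$ by its definition, replace depth atoms by their truth values at $u$, keep propositional atoms and Boolean connectives, and put
$$(K_a^\infty\psi)^u=\bigwedge_{v:\,v_a=u_a}K_a^\infty(\operatorname{pre}(v)\to\psi^v).$$
By induction, a world $(s,u)$ satisfies $\varphi$ exactly when $(M,s)\models\varphi^u$. Announcing $\varphi$ adds each tuple $u^+\ne u$, with precondition $\operatorname{pre}(u)\wedge\varphi^u$. Take $e$ to be the final actual tuple.

(2) If there is only one group, distinct tuples are unrelated, so we may keep only $e$. The construction above then gives $d(\operatorname{pre}(u^+))\le d(\operatorname{pre}(u))+d(\varphi)$ whenever $u^+\ne u$. The announcements heard along $e$ have total depth at most $D$.

(3) We claim that $a$ and $b$ have equal views in every world where $a$ has depth at least $r$. As long as their views agree, their depths differ by $x(a)-x(b)$. The first announcement heard by just one of them is therefore heard by $a$. Its depth exceeds the current depth of $b$, so it leaves $a$ with depth less than $x(a)-x(b)\le r$. Depths never increase, which proves the claim.

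Now let $M$ have a $p$-state, which is actual, and a $\neg p$-state, and let no agent distinguish them. If a conversation leaves $a$ with depth $r$, the claim shows that the actual $a$-class is contained in the actual $b$-class. So $K_bp\wedge\neg K_ap$ fails after the conversation, whereas it holds after the action. ∎

## B Proof of Lemma 5.4

Let $\Gamma$ consist of the atoms and knowledge subformulas of the preconditions of $F$. Let $F'$ be the set of pairs $(f,\nu)$, where $\nu$ is a truth assignment to $\Gamma$ that makes $\operatorname{pre}(f)$ true propositionally. The precondition of $(f,\nu)$ is the conjunction of the literals given by $\nu$. Put $(f,\nu)\sim_a(f',\nu')$ when $f\sim_af'$ and $\nu,\nu'$ agree on all formulas $K_a^\infty\psi$ in $\Gamma$.

Each state satisfies exactly one assignment, and $a$-related states agree on the formulas $K_a^\infty\psi$. So $M\otimes F'$ is isomorphic to $M\otimes F$. The preconditions of $F'$ have the form required in part 2.

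Let $Y$ be the vector space over $\mathbb F_2$ with a basis vector $\varepsilon_{f,a}$ for each $f\in F'$ and each agent $a$. Put $G=F'\times Y$, with preconditions inherited from $F'$ and
$$(f,y)\sim_a(f',y')\iff f\sim_af'\ \text{ and }\ y+\varepsilon_{f,a}=y'+\varepsilon_{f',a}.$$
These are equivalence relations, and each $a$-class of $G$ projects bijectively onto an $a$-class of $F'$. With $\pi$ the projection to $F$, this gives parts 1 and 2.

For part 3, consider a cycle
$$(f_1,y_1)\sim_{a_1}(f_2,y_2)\sim_{a_2}\cdots\sim_{a_k}(f_{k+1},y_{k+1})=(f_1,y_1)$$
with distinct agents $a_1,\dots,a_k$. We have $y_j+y_{j+1}=\varepsilon_{f_j,a_j}+\varepsilon_{f_{j+1},a_j}$ for each $j$. The left sides sum to zero, and the right sides for different $j$ involve different basis vectors. Each right side therefore vanishes, so all events of the cycle coincide.

For $k=2$, this shows that classes of different agents share at most one event. Now suppose that classes $(i_a)_a$ meet pairwise, and let $f_{ab}$ be the common event of $i_a$ and $i_b$. For distinct agents $a,b,c$, the cycle $f_{ca}\sim_af_{ab}\sim_bf_{bc}\sim_cf_{ca}$ shows that these three events coincide. Hence all the $f_{ab}$ are equal, and this event lies in every $i_a$. ∎
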